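# The Critical Stepsize Growth of the Inertial Proximal Algorithm for Split Variational Inclusion and Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial proximal algorithm of Zhang and Ma applies the López stepsize, with parameter $\delta\in(0,4)$, one iteration late and lets it grow by factors $\vartheta_n\ge1$. We ask how much growth it tolerates on consistent problems in real Hilbert spaces. It converges weakly on every split variational inclusion problem if and only if $\sum(\vartheta_n-1)<\infty$. For split minimization and split feasibility problems, polynomial growth is admissible. If the averaging parameter $\alpha$ satisfies $\alpha\delta\le2$, the algorithm converges weakly on these problems whenever $\limsup n(\vartheta_n-1)<(4-\delta)/8$. If $\liminf n(\vartheta_n-1)>(4-\delta)/8$, its iterates can tend to infinity, even for a linear equation with a convex constraint. The divergent examples are infinite-dimensional and use zero inertia. Under summable growth, $(4-\delta)/8$ is also the exact worst-case decay exponent of the last-iterate residual on these convex problems, whereas general monotone operators admit no uniform last-iterate rate.

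**Keywords:** split variational inclusion problem; split feasibility problem; self-adaptive stepsize; critical exponent; last iterate

**MSC:** 47H05; 47J25; 65K05; 90C25

## 1. Introduction

Let $A:X_1\to X_2$ be a bounded linear operator between real Hilbert spaces, and let $\Upsilon_i$ be maximal monotone on $X_i$. The split variational inclusion problem (SVIP) [2] asks for a point of

$$S=\{p\in X_1:\ 0\in\Upsilon_1(p),\ 0\in\Upsilon_2(Ap)\}.\tag{1}$$

Subdifferentials give the split minimization problem (SMP). Normal cones of closed convex sets $C,Q$ give the split feasibility problem (SFP) [3], in which $S=C\cap A^{-1}Q$.

Let $J_i$ be the resolvent of $\Upsilon_i$ with a fixed parameter, and put

$$r(x)=Ax-J_2Ax,\qquad G(x)=A^*r(x),\qquad \operatorname{res}(x)=\|x-J_1x\|+\|r(x)\|.$$

The map $G$ is written $\nabla F$ in [1], but for general monotone operators it is not a gradient.

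### 1.1. Related Algorithms

The method of Byrne et al. [4] needs a stepsize below $2/\|A\|^2$. López et al. [5] avoided this norm by taking a multiple of $\|r\|^2/\|G\|^2$ at the current point. Zhang and Ma [1] combined that ratio with a growth cap of the kind used by Liu and Yang [6]:

$$\lambda_{n+1}=\begin{cases}\min\Big\{\dfrac{\delta\|r(x_n)\|^2}{2\|G(x_n)\|^2},\ \vartheta_n\lambda_n\Big\},&G(x_n)\ne0,\\[2mm] \vartheta_n\lambda_n,&\text{otherwise.}\end{cases}\tag{2}$$

They proved weak convergence when $\sum(\vartheta_n-1)<\infty$.

In (2), the ratio measured at $x_n$ is used at $x_{n+1}$. The same delay defines the Barzilai–Borwein method [7]. That method needs no cap on finite-dimensional strictly convex quadratics [8]; see [9,10] for recent work on delayed steps for linear problems. It can fail with constraints [11] or nonquadratic objectives [12]. The rule of Malitsky and Mishchenko [13] permits geometric growth, but it inspects the current gradient before choosing the step.

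### 1.2. Motivation and Contributions

The factors $\vartheta_n$ are meant to let the stepsize recover after a decrease. Summability bounds the total recovery and forces $\lambda_n$ to converge. We ask whether this restriction is necessary. Put

$$\mu=\frac\delta2,\qquad a_*=\frac{4-\delta}{8}=\frac12-\frac\mu4,\qquad \sigma=\max\{1,\alpha\mu\},$$

where $\alpha\in(0,1)$ is the averaging parameter of the algorithm. For consistent problems we prove the following.

- **General monotone operators.** Summability is necessary. Every nonsummable growth sequence produces divergence on some SVIP (Theorem 2).
- **Convex problems.** The algorithm converges weakly on every SMP and SFP if $\limsup n(\vartheta_n-1)<a_*/\sigma$. It diverges on some SFP if $\liminf n(\vartheta_n-1)>a_*$ (Theorems 1 and 3). The two thresholds coincide when $\alpha\delta\le2$, which covers both parameter choices in the experiments of [1].
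- **Rates.** With summable growth, the worst-case last-iterate exponent is $a_*$ for the SMP and SFP. For the SVIP there is no uniform last-iterate rate (Theorem 4).

All counterexamples use zero inertia, and the divergent ones are infinite-dimensional.

The closest earlier result on rates is due to Zamani and Glineur [15]. They found the order $n^{-1/4}$ for the last iterate of Polyak's subgradient method, which agrees with $a_*$ at $\delta=2$. Our upper bound uses their idea of a moving reference point [14]. Prescribing a trajectory and then interpolating operators is a technique from performance estimation [16].

### 1.3. Organization

Section 2 collects standard facts. Sections 3 and 4 treat convergence and divergence, and Section 5 derives the rates. Sections 6 and 7 give the conclusions and the remaining cases.

## 2. Preliminaries

**Lemma 1** (Kirszbraun–Valentine and Minty; see [16,17]). *Let $(w_i,t_i)$ be pairs in a Hilbert space with $\langle t_i-t_j,w_i-w_j\rangle\ge\|t_i-t_j\|^2$ for all $i,j$. Equivalently, let $w_i\mapsto w_i-2t_i$ be nonexpansive. Then some everywhere defined firmly nonexpansive map $J$ satisfies $w_i-Jw_i=t_i$ for all $i$. Every such map is the resolvent of a maximal monotone operator, for any prescribed parameter.*

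**Lemma 2.** *Suppose that $\langle m_k,c_k\rangle\ge\max\{0,\langle m_k,c_j\rangle\}$ for all $j,k$. Let $C$ be the closed convex hull of $0$ and the points $c_j$. Then $P_C(c_k+m_k)=c_k$ for all $k$.*

This is the variational characterization of the projection.

**Lemma 3** (Hardy). *The matrix $(1/\max\{i,j\})_{i,j\ge1}$ has norm at most $4$ on $\ell^2$.*

This follows from Schur's test, since $\sum_j j^{-1/2}/\max\{i,j\}\le4i^{-1/2}$.

**Lemma 4** (Demiclosedness and Opial's lemma [17]). *Suppose that $S\neq\emptyset$, that $\operatorname{res}(x_n)\to0$, and that $\lim\|x_n-p\|$ exists for each $p\in S$. Then $x_n$ converges weakly to a point of $S$.*

## 3. Weak Convergence

We always assume (T1) and (T2).

**(T1)** $S\ne\emptyset$ and $A\ne0$.

**(T2)** $\alpha\in(0,1)$, $\delta\in(0,4)$, $\lambda_1>0$, $\vartheta_n\in[1,\infty)$, $\theta_n\ge0$ and $\sum\theta_n<\infty$.

Theorem 1 uses two further assumptions.

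**(T3)** $J_1=\operatorname{prox}_f$ and $J_2=\operatorname{prox}_g$ for proper lower semicontinuous convex functions $f,g$, normalized so that $\min f=\min g=0$.

**(T4)** There are $\Gamma\ge1$ and $\omega\ge0$ with $\prod_{k=m}^n\vartheta_k\le\Gamma(n/m)^\omega$ for all $1\le m\le n$.

Assumption (T3) covers the SMP and the SFP. Assumption (T4) holds with $\omega=0$ under summable growth. It also holds with any $\omega>\limsup n(\vartheta_n-1)$.

**Algorithm 1** (Zhang and Ma [1]). Choose $p_0,p_1\in X_1$ and write $R=2J_1-I$. For $n\ge1$:

> **Step 1.** Set $x_n=p_n+\theta_n(p_n-p_{n-1})$ and $y_n=x_n-\lambda_nG(x_n)$.
>
> **Step 2.** Set $p_{n+1}=(1-\alpha)x_n+\alpha Ry_n$.
>
> **Step 3.** Compute $\lambda_{n+1}$ from (2).

Write $r_n=r(x_n)$, $G_n=G(x_n)$, $u_n=\lambda_nG_n$, $c_n=J_1y_n$, $m_n=y_n-c_n$ and $d_n=x_n-Ry_n$. Then

$$p_{n+1}=x_n-\alpha d_n,\qquad 2m_n=d_n-u_n,\qquad 2c_n=2x_n-d_n-u_n.\tag{3}$$

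**Lemma 5.** *Let $q_n=\max\{1,\lambda_n/\lambda_{n+1}\}$ and $\underline\lambda=\min\{\lambda_1,\mu/\|A\|^2\}$. Then*

$$\lambda_n\ge\underline\lambda,\qquad \|u_n\|^2\le\mu q_n\lambda_n\|r_n\|^2,\qquad \prod_{k\le n}q_k\le\frac{\lambda_1}{\underline\lambda}\prod_{k\le n}\vartheta_k.\tag{4}$$

**Proof.** Use, in turn, $\|G_n\|\le\|A\|\|r_n\|$, $\lambda_{n+1}\|G_n\|^2\le\mu\|r_n\|^2$ and $q_n\lambda_{n+1}\le\vartheta_n\lambda_n$. □

**Theorem 1.** *Assume (T1)–(T4) with $\omega<a_*/\sigma$. Then $p_n$ converges weakly to a point of $S$. For each $\kappa\in(0,a_*-\sigma\omega)$,*

$$\operatorname{res}(x_n)\le B\,n^{-\kappa}\big(\operatorname{dist}(p_1,S)+\|p_1-p_0\|\big),\tag{5}$$

*where $B$ depends only on $\kappa$, the parameters in (T2) and (T4), and an upper bound for $\|A\|$.*

We first study one iteration under (T3) and drop its index. Below, $B$ denotes a constant that may change from line to line. Put

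$$e=x-c=u+m,\qquad \rho=\sqrt\lambda\,r,\qquad h=2\lambda g(Ax-r)+4f(x-e).$$

A *reference triple* is a triple $(v,\bar r,\bar e)\in X_1\times X_2\times X_1$ for which $\bar h=2\lambda g(Av-\bar r)+4f(v-\bar e)$ is finite. For such a triple, set

$$\bar\rho=\sqrt\lambda\,\bar r,\qquad z=x-v,\qquad \zeta=z+2\bar e,\qquad U=\|\bar\rho\|^2+2\|\bar e\|^2+\bar h.$$

The triple $(p,0,0)$ with $p\in S$ has $U=0$.

**Lemma 6.** *Every reference triple satisfies*

$$\|\zeta-\alpha d\|^2\le\|\zeta\|^2-\alpha\big[2\|\rho\|^2-\|u\|^2+(1-\alpha)\|d\|^2-2\langle\rho,\bar\rho\rangle+4\langle e,\bar e\rangle+h-\bar h\big].\tag{6}$$

*For each $\varepsilon\in(0,1]$ there is $B=B(\alpha,\delta,\varepsilon)$ such that*

$$\begin{aligned}\|\zeta-\alpha d\|&\le((1+\varepsilon)q)^\sigma\big(\|\zeta\|+B\sqrt U\big),\\ \|u\|+\|d\|+\|\rho\|&\le Bq\big(\|\zeta\|+\sqrt U\big).\end{aligned}\tag{7}$$

**Proof.** Since $r\in\partial g(Ax-r)$ and $m\in\partial f(x-e)$,

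$$\begin{aligned}\langle u,z\rangle&\ge\|\rho\|^2-\langle\rho,\bar\rho\rangle+\lambda g(Ax-r)-\lambda g(Av-\bar r),\\ \langle m,z\rangle&\ge\langle m,e-\bar e\rangle+f(x-e)-f(v-\bar e).\end{aligned}$$

Add twice the first inequality to four times the second. Now use $d=u+2m=e+m$ and $4\langle m,e\rangle=\|d\|^2-\|u\|^2$. This gives a lower bound for $2\langle d,\zeta\rangle$ that is equivalent to (6).

The first inequality and Young's inequality also give

$$\|\rho\|^2\le(1+\varepsilon)\langle u,z\rangle+BU.$$

Let $\nu=(1+\varepsilon)\mu q/2$. By (4), $\|u-\nu z\|\le\nu\|z\|+B\sqrt{qU}$, and hence

$$\|z-u\|\le\max\{1,2\nu-1\}\|z\|+B\sqrt{qU}.$$

The definition of the proximal map gives $\|v-J_1v\|^2\le\|\bar e\|^2+2f(v-\bar e)\le U$. As $R$ is nonexpansive, $\|Ry-v\|\le\|z-u\|+2\sqrt U$. Moreover,

$$z-\alpha d=(1-\alpha)z+\alpha(Ry-v).$$

With $q'=(1+\varepsilon)q$, Bernoulli's inequality yields

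$$1-\alpha+\alpha(2\nu-1)\le1+\alpha\mu(q'-1)\le(q')^\sigma.$$

Together with $\|\zeta-z\|\le2\sqrt U$, these estimates prove (7). □

**Lemma 7.** *Fix $0<a<a_1<a_*$ and $q_0>1$ with $4a_1<2-\mu q_0$. There is $T$, depending only on these numbers and on $\alpha,\delta$, with the following property. Let $q\le q_0$, $t>T$ and $\tau=a_1/t$. Put*

$$(v^+,\bar r^+,\bar e^+)=(1-\tau)(v,\bar r,\bar e)+\tau(x,r,e),\qquad \zeta^+=x-\alpha d-v^++2\bar e^+.$$

*If $U^+$ is formed from the new triple and the same $\lambda$, then*

$$\|\zeta^+\|^2+\frac{\alpha(t-1)}{a_1}U^+\le\Big(1-\frac{2a}t\Big)\Big(\|\zeta\|^2+\frac{\alpha t}{a_1}U\Big).\tag{8}$$

**Proof.** Put $\chi=1-2a/t$ and $\mathcal E=\|\rho\|^2+\|d\|^2+\|\bar\rho\|^2+\|\bar e\|^2$. We have $\|u\|^2\le\mu q_0\|\rho\|^2$ and $e=(d+u)/2$, so $\|e\|^2\le B\mathcal E$. Also,

$$\zeta^+=(1-\tau)(\zeta-\alpha d)+\tau(2e-\alpha d).$$

For large $t$ we have $\chi-(1-\tau)^2\ge(1-a/a_1)\tau$. Young's inequality therefore gives

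$$\|\zeta^+\|^2\le\chi\|\zeta-\alpha d\|^2+B\tau\mathcal E.$$

By convexity, $\bar h^+\le(1-\tau)\bar h+\tau h$. Expanding the squares in $U^+$ and using $1-1/t\le\chi$, we obtain

$$\frac{t-1}{a_1}U^+\le\frac{\chi t}{a_1}U-\frac{\|\bar\rho\|^2+2\|\bar e\|^2}{a_1}+2\langle\rho,\bar\rho\rangle+4\langle e,\bar e\rangle+\chi(h-\bar h)+B\tau\mathcal E.$$

Combine these estimates with (6). The function values cancel, and the left side of (8) exceeds the right side by at most

$$-\alpha\Big[(2-\mu q_0)\|\rho\|^2-4\langle\rho,\bar\rho\rangle+\frac{\|\bar\rho\|^2+2\|\bar e\|^2}{a_1}+(1-\alpha)\|d\|^2\Big]+B\tau\mathcal E.$$

The bracket is positive definite because $4a_1<2-\mu q_0$. For large $T$ it absorbs the last term. □

**Proof of Theorem 1.** Choose $a<a_*$ and $\sigma'>\sigma$ with $a-\sigma'\omega\ge\kappa$. Take $a_1$, $q_0$ and an integer $T\ge2$ as in Lemma 7. Choose $\varepsilon$ small and then enlarge $T$, so that the constant in (7) satisfies

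$$(1+\varepsilon)^\sigma\Big(1+B\sqrt{a_1/(\alpha T)}\Big)\le q_0^{\sigma'-\sigma}.$$

Call an index $k$ *regular* if $q_k\le q_0$. By (4) and (T4), at most $B\log(n+1)$ indices up to $n$ are irregular.

Fix $n$ and $p\in S$, and let $l=\lceil n/2\rceil$. Start with the triple $(p,0,0)$. At each regular index $k\in[l,n)$, update the triple by Lemma 7 with $t=t_k$, where

$$t_k=T+\#\{j\text{ regular}:\ \max\{k,l\}\le j<n\}.$$

At all other indices leave it unchanged. Put $V_k=\|\zeta_k\|^2+\alpha t_kU_k/a_1$ and $\iota_k=x_k-p_k$. Then

$$x_{k+1}=x_k-\alpha d_k+\iota_{k+1},\qquad \iota_{k+1}=\theta_{k+1}(\iota_k-\alpha d_k).$$

Replacing $\lambda_k$ by $\lambda_{k+1}$ multiplies $U$ by at most $\vartheta_k$, and by at most $1$ at an irregular index. Lemmas 6 and 7 thus give $\sqrt{V_{k+1}}\le b_k\sqrt{V_k}+\|\iota_{k+1}\|$ for $k<n$, where

$$b_k=\begin{cases}q_k^{\sigma'},&k\text{ irregular},\\ 1,&k<l\text{ regular},\\ \sqrt{\vartheta_k(1-2a/t_k)},&k\ge l\text{ regular}.\end{cases}$$

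Since $\|d_k\|\le Bq_k\sqrt{V_k}$ and $q_k\le2q_0b_k$, it follows that

$$\sqrt{V_{k+1}}+\|\iota_{k+1}\|\le b_k(1+B\theta_{k+1})\big(\sqrt{V_k}+\|\iota_k\|\big).$$

Multiply these inequalities. We have $t_l\ge n/B$ and $\prod_{k=l}^n\vartheta_k\le2^\omega\Gamma$. Using (7) once more and then (4), we get

$$\begin{aligned}\|u_n\|+\|d_n\|+\|\rho_n\|&\le Bn^{-a}\Big(\prod_{k\le n}q_k\Big)^{\sigma'}\big(\|x_1-p\|+\|\iota_1\|\big)\\&\le Bn^{-\kappa}\big(\|p_1-p\|+\|p_1-p_0\|\big).\end{aligned}\tag{9}$$

This proves (5), because $\lambda_n\ge\underline\lambda$ and $\|x_n-J_1x_n\|\le\|m_n\|+\|u_n\|$.

The $i$-th irregular index $n_i$ satisfies $q_0^i\le Bn_i^\omega$. Hence (9) gives $\sum_i\|u_{n_i}\|<\infty$. Since $d_n$ is bounded and $\theta_n$ is summable, also $\sum\|\iota_n\|<\infty$. Applying (6) to $(p,0,0)$ yields

$$\|x_{n+1}-p\|\le\|x_n-p\|+\|u_n\|\mathbf 1_{\{n\text{ irregular}\}}+\|\iota_{n+1}\|.$$

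Thus $\lim\|x_n-p\|$ exists. Lemma 4 and $\iota_n\to0$ finish the proof. □

## 4. Divergence

In this section $\theta_n=0$, so $x_n=p_n$. We use two scalings, for $s>0$.

- Replacing both $J_i$ by $sJ_i(\cdot/s)$, and $p_1$ by $sp_1$, multiplies the iterates by $s$ and preserves the stepsizes.
- Replacing $A,J_2,\lambda_1$ by $sA,\ sJ_2(\cdot/s),\ \lambda_1/s^2$ preserves the iterates.

### 4.1. Split Variational Inclusion Problem

**Theorem 2.** *Fix $\alpha,\delta,\lambda_1$ and $(\vartheta_n)$ as in (T2). Algorithm 1 converges weakly to a solution for every consistent SVIP, all starting points and all summable inertial parameters if and only if $\sum(\vartheta_n-1)<\infty$. If this series diverges, there is a consistent SVIP in separable Hilbert spaces, with $A$ an isometry, for which $\|p_n\|\to\infty$ with zero inertia.*

Sufficiency is [1, Theorem 1]. For necessity we construct two operators whose skew parts almost cancel. A small decrease of the stepsize disturbs this cancellation and turns an arbitrarily slow motion into a motion of fixed speed.

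**Lemma 8.** *Let $X_1=L^2(\mathbb R)\oplus\mathbb R$, $X_2=X_1\oplus\mathbb R$ and $Ax=(x,0)$. There is $K_0=K_0(\alpha,\delta)$ with the following property. For every $N\ge1$ and $\Lambda\ge K_0$ there are resolvents fixing $0$, a unit vector $x_1$ and an index $M>N$ such that*

$$r_n=0\quad(n<N),\qquad x_{M+1}\in S,\qquad \|x_{M+1}\|\ge\sqrt\Lambda.$$

*Here the stepsizes before time $N$ are arbitrary, $\lambda_N=\Lambda$, and (2) is used from time $N$ on.*

**Proof.** Steps 1–4 need only $\Lambda\ge4\mu$. The constants $B$ depend only on $\alpha$ and $\delta$.

*Step 1: skew curves.* Let $\phi(s)\in L^2(\mathbb R)$ be the function $\xi\mapsto(2/\pi)^{1/4}e^{-(\xi-s)^2}$. Each derivative of $\phi$ has constant norm, and

$$\langle\phi(s),\phi(t)\rangle=e^{-(t-s)^2/2},\qquad \langle\phi'(s),\phi(t)\rangle=k(t-s),\qquad k(\tau)=\tau e^{-\tau^2/2}.$$

Define

$$\psi(s)=e^{2s}\sum_{j=0}^2e^{j^2/2}\big(\phi'(s+j)+j\phi(s+j)\big),\qquad \chi(s)=e^{3s}\phi'(s)-e^s\psi(s).$$

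Completing the square gives

$$\begin{aligned}\langle\psi(s),\phi(t)\rangle&=(e^{2s}+e^{s+t}+e^{2t})\,k(t-s),\\ \langle\chi(s),\phi(t)\rangle&=-(e^{2s+t}+e^{s+2t})\,k(t-s).\end{aligned}$$

These kernels are antisymmetric in $(s,t)$. Consequently, each $\Xi\in\{\phi',\psi,\chi\}$ satisfies

$$\langle b\,\Xi(s)-b'\Xi(t),\ b\,\phi(s)-b'\phi(t)\rangle=0\qquad(b,b'\in\mathbb R).\tag{10}$$

*Step 2: the trajectory.* Let $D\ge1$ be large, depending only on $\alpha,\delta$, and define $s_*$ by $De^{s_*}=1/400$. Let $\varepsilon>0$ be small, depending also on $N$. Put

$$v(s)=\varepsilon+e^{3s},\qquad \kappa(s)=D(\varepsilon^2+2e^{4s}),\qquad w(s)=(\varepsilon^2+e^{4s})^{1/2}.$$

Starting from $s_1=2\log\varepsilon$ and $b_1=1$, define

$$s_{n+1}=s_n+\alpha v(s_n),\qquad b_{n+1}=(1-\alpha\kappa(s_n))b_n,\qquad x_n=b_n\phi(s_n),$$

up to the last index $M$ with $s_M\le s_*$. For small $\varepsilon$ we have $M>N+1$, $s_N\le s_1+1$ and $s_{M-1}\ge s_*-1$. On $[s_1,s_*]$ we have $v\le2w$, $\kappa\le w$ and $De^{4s}\le e^{2s}$.

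For $j<n\le M$ write $\Delta=\min\{1,s_n-s_j\}$, so that $\Delta\ge\alpha\varepsilon$. Since $\kappa/v\le D(\varepsilon+2e^s)$,

$$0\le b_j-b_n\le D\int_{s_j}^{s_n}(\varepsilon+2e^s)\,ds\le D(\varepsilon|s_1|+2e^{s_*})\Delta\le\frac\Delta{100}.$$

Thus $b_n\ge0.99$ and $\frac34\Delta^2\le\|x_n-x_j\|^2\le4\Delta^2$.

Two consequences will be used repeatedly. If a curve $\Xi$ and its derivative are bounded in norm by a nondecreasing function $H$, then

$$\|b_n\Xi(s_n)-b_j\Xi(s_j)\|\le3H(s_n)\Delta.\tag{11}$$

If $\pi>0$ satisfies $0\le\pi'\le5\pi$, and $\pi_n=\pi(s_n)$, then

$$\langle\pi_nx_n-\pi_jx_j,x_n-x_j\rangle=\frac{\pi_n+\pi_j}2\|x_n-x_j\|^2-\frac{\pi_n-\pi_j}2(b_j^2-b_n^2)\ge\frac{\pi_n\Delta^2}4.\tag{12}$$

*Step 3: the data for $J_2$.* Put $K=\Lambda/(1-e^{s_N})$, and set $\lambda_n=K(1-e^{s_n})$ for $N\le n\le M$. For $n<M$ let

$$\gamma_n=b_n\psi(s_n)+De^{4s_n}x_n,\qquad r_n=\begin{cases}0,&n<N,\\ K^{-1}\big(\gamma_n,\ \|\gamma_n\|\sqrt{\lambda_{n+1}/\mu-1}\big),&n\ge N.\end{cases}$$

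For $N\le n<M$ we get $G_n=\gamma_n/K\ne0$ and $\mu\|r_n\|^2/\|G_n\|^2=\lambda_{n+1}\le\lambda_n$. Hence (2) produces the prescribed stepsizes.

We check Lemma 1 for the pairs $(Ax_n,r_n)$ and $(0,0)$. For $N\le j<n<M$, (10) and (12) give

$$\langle\gamma_n-\gamma_j,x_n-x_j\rangle\ge De^{4s_n}\Delta^2/4.$$

The factor $((1-e^{s_{n+1}})/\mu-1/K)^{1/2}$ is a bounded Lipschitz function of $s_n$, uniformly for $K\ge4\mu$. So (11) gives $K\|r_n-r_j\|^2\le Be^{4s_n}\Delta^2$, which settles these pairs for large $D$. The pair with the origin follows from

$$\langle\gamma_n,x_n\rangle=De^{4s_n}b_n^2,\qquad K\|r_n\|^2\le Be^{4s_n}.$$

For $j<N\le n$ it suffices to show $\langle\gamma_n,x_n-x_j\rangle\ge Be^{4s_n}$. The $\psi$-term of this product is nonnegative, and it is at least $e^{2s_n}\Delta/2$ when $\Delta<1$. Also $\langle x_n,x_n-x_j\rangle\ge\frac38\Delta^2-\Delta/100$. There are two cases.

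- If $\Delta=1$, the product is at least $De^{4s_n}/4$, which suffices for large $D$.
- If $\Delta<1$, it is at least $\alpha\varepsilon e^{2s_n}/4$. This suffices for small $\varepsilon$, because $s_n\le s_1+2$ gives $e^{2s_n}\le e^4\varepsilon^4$.

*Step 4: the data for $J_1$.* For $n<M$ put $d_n=(x_n-x_{n+1})/\alpha$, $u_n=\lambda_nG_n$ and $y_n=x_n-u_n$, and define $m_n$ by (3). Taylor's formula with integral remainder gives

$$d_n=b_n(-v\phi'+\kappa\phi+E)(s_n),\qquad \|E\|+\|E'\|\le B(v^2+\kappa v)\le Bw^2.$$

For $n\ge N$ we therefore have

$$u_n=(1-e^{s_n})\gamma_n,\qquad 2m_n=b_n(-\varepsilon\phi'-\psi-\chi+\pi\phi+E)(s_n),$$

where $\pi(s)=D(\varepsilon^2+e^{4s}+e^{5s})$ lies between $Dw^2$ and $w$. For $n<N$ the same formulas hold with an error of at most $B\varepsilon^4\le Bw^2\Delta$. Now (10)–(12) give, for $j<n<M$,

$$\langle2m_n-2m_j,x_n-x_j\rangle\ge(D/4-B)w(s_n)^2\Delta^2,$$

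$$\|m_n-m_j\|+\|u_n-u_j\|\le Bw(s_n)\Delta.$$

The same estimates hold against the origin, with $\Delta=1$. For large $D$, the pairs $(y_n,m_n)$ and $(0,0)$ thus satisfy Lemma 1.

*Step 5: the long step.* Let $\ell=\phi(s_M+1)$ and $\beta=\alpha e^{3(s_*-1)}/6$. For $j<M$,

$$\langle\ell,x_M-x_j\rangle\ge e^{-1/2}(b_M-b_je^{-\Delta})\ge\Delta/3\ge2\beta,$$

and also $\langle\ell,x_M\rangle\ge2\beta$. Set $r_M=(\beta\ell,0)$. Since $\|r_j\|\le BK^{-1/2}$,

$$\langle r_M-r_j,Ax_M-Ax_j\rangle-\|r_M-r_j\|^2\ge\beta^2-BK^{-1/2}\ge0$$

for large $K_0$. The same holds against the origin.

Choose $x_{M+1}\perp L^2(\mathbb R)$ of norm $\sqrt K$, and prescribe $r(x_{M+1})=0$ and $Rx_{M+1}=x_{M+1}$. By orthogonality, its inequalities with the preceding data are those of the origin.

Finally, for $y_M=x_M-\lambda_M\beta\ell$ prescribe

$$Ry_M=\big(x_{M+1}-(1-\alpha)x_M\big)/\alpha.$$

We have $\|y_M\|\ge K\beta/2-1$. All other prescribed arguments of $R$, and all its prescribed values, have norm at most $B\sqrt K$. So the data remain nonexpansive for large $K_0$. Lemma 1 supplies both resolvents. □

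**Proof of Theorem 2.** Suppose that $\prod\vartheta_n=\infty$. We choose blocks from Lemma 8 inductively, starting with $M_0=0$. Pick $N_i>M_{i-1}$ so that

$$\Lambda_i=\lambda_{M_{i-1}+1}\prod_{M_{i-1}<k<N_i}\vartheta_k\ge\max\{K_0,16^i\}.$$

Apply Lemma 8 to $(N_i,\Lambda_i)$ and scale the block by $2^{-i}$. This determines $M_i$ and $\lambda_{M_i+1}$.

Take the Hilbert direct sum of all blocks. Its resolvents are well defined and fix $0$, and its starting point has finite norm. Block $i$ has nonzero residual only at times in $[N_i,M_i]$. These intervals are disjoint, so the global rule (2) produces the stepsizes used in the construction. For $n>M_i$, the $i$-th component of $p_n$ has norm at least $2^i$. □

### 4.2. Split Feasibility Problem

**Theorem 3.** *Fix $\alpha,\delta,\lambda_1$ and $(\vartheta_n)$ as in (T2), with $\liminf n(\vartheta_n-1)>a_*$. There is a consistent SFP in separable Hilbert spaces, with $Q=\{0\}$, for which $\|p_n\|\to\infty$ with zero inertia.*

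**Proof.** By scaling, take $\lambda_1=\mu$. Choose $\omega>a_*$ with $\vartheta_n\ge1+\omega/n$ for large $n$. Choose $\gamma,b,\varepsilon$ and $\beta\in(0,1)$ with

$$0<4\gamma<b<\mu,\qquad \omega+\gamma>\tfrac12,\qquad \varepsilon=\frac{\mu-b}8,\qquad b(1-\beta)\le\alpha\varepsilon.$$

Next choose a large integer $T$ and a large number $L$.

The trajectory will pass through mutually orthogonal finite-dimensional blocks. Consider a block entered at time $n_0+1$ with a stepsize of at least $\mu$. Renumber its iterations as $k=1,\dots,M$, where $M=N+1$. The even integer $N\ge2T$ is chosen last, separately for each block. The constants $B$ do not depend on $T$, $L$, $N$ or the block.

*Step 1: scalar data.* Prescribe $\lambda_{k+1}=(1+\omega/(n_0+k))\lambda_k$ for $T\le k\le N/2$, and $\lambda_{k+1}=\lambda_k$ for all other $k\le N$. Let $K=\lambda_M$ and $t_k=N-k+T$. Put

$$\eta_k=\begin{cases}0,&k\le N/2,\\ \gamma/t_k,&N/2<k\le N,\end{cases}$$

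$$h_1=(NK)^{-1/2},\qquad h_{k+1}=(1+\eta_k)h_k,\qquad \rho_k=\sqrt{\lambda_k}\,h_k.$$

These sequences are nondecreasing, and $\rho_{k+1}\le2\rho_k$. Note that $\lambda_k=K$ whenever $\eta_k\ne0$.

For $N/2<k\le N$ we have $h_k/h_1\le(N/t_k)^\gamma$ and $t_kh_k-t_{k+1}h_{k+1}\ge(1-\gamma)h_k$. Since $\gamma<1/2$, these bounds and the product formula for $h_N$ give

$$\sum_{k\le M}\rho_k^2\le B,\qquad \eta_k\sum_{i=k}^Nh_i\le h_k,\qquad \rho_N\ge c_TN^{\gamma-1/2},\tag{13}$$

with $c_T>0$ independent of $N$. As $K$ grows like $N^\omega$, we have $K\rho_N\to\infty$ as $N\to\infty$.

*Step 2: a Gram matrix.* Let $Z$ be the lower shift on $\mathbb R^N$, and set

$$P=b(1-\beta)^2(I-\beta Z)^{-1}(I-\beta Z^{\mathsf T})^{-1}.$$

Its entries satisfy $0\le P_{ik}\le b\frac{1-\beta}{1+\beta}\beta^{|i-k|}$. Hence

$$\sum_{i<k}P_{ki}\le b/2,\qquad \sum_iP_{ki}\le b,\qquad P_{kk}\le\alpha\varepsilon.\tag{14}$$

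Also $P\succeq\frac14b(1-\beta)^2I$.

The matrix $E=(\eta_{\min\{i,k\}})$ equals $WW^{\mathsf T}$, where $(Wy)_k=\sum_{i\le k}\sqrt{\eta_i-\eta_{i-1}}\,y_i$. Lemma 3 gives $\|W\|\le2\sqrt\gamma$, and directly $\|(I-Z)W\|\le\sqrt{\gamma/T}$. Therefore

$$\|P^{-1/2}W\|=\frac{\|(I-\beta Z)W\|}{\sqrt b\,(1-\beta)}\le\frac1{\sqrt b}\Big(2\sqrt\gamma+\frac{\sqrt{\gamma/T}}{1-\beta}\Big).$$

Since $4\gamma<b$, we obtain $P-E\succeq I/B$ for large $T$. Choose vectors $\xi_1,\dots,\xi_N$ with Gram matrix $\alpha(P-E)$. In their span, determine $z'$ and $g'$ by

$$\langle z',\xi_k\rangle=-\alpha\sqrt{\lambda_k}\,h_1,\qquad \langle g',\xi_k\rangle=\eta_k/\sqrt K.$$

Then $\|z'\|\le B$ and $K\|g'\|^2\le B/T$.

Adjoin orthonormal vectors $e_0,e_1,\dots,e_N,w$, orthogonal to all $\xi_k$. Put

$$z_1=z'+e_0,\qquad z_{k+1}=z_k+\rho_k\xi_k,\qquad g=g'+(h_1-\langle g',z'\rangle)e_0.$$

By (13) and (14),

$$\langle g,z_k\rangle=h_k,\qquad 1\le\|z_k\|\le B,\qquad K\|g\|^2\le B/T.$$

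*Step 3: the operator and the trajectory.* The block is $X'\oplus X''\oplus\mathbb Rw$, where

$$X'=\operatorname{span}\{e_0,\xi_1,\dots,\xi_N\},\qquad X''=\operatorname{span}\{e_1,\dots,e_N\}.$$

Define $A(x'+x''+sw)=(\langle g,x'\rangle,Lx'',s)$, so that $\|A\|=L$. Put $s_k=\varepsilon h_k/\sqrt K$ and $s_*=\alpha Ks_N/2$. Prescribe

$$x_k=z_k+\frac{\nu_k}{\lambda_kL^2}e_k-s_kw\quad(k\le N),\qquad x_M=z_M+s_*w,$$

where $\nu_k>0$ is given by

$$\frac{\nu_k^2}{\rho_k^2}=\frac{\lambda_k}{\lambda_{k+1}-\mu/L^2}\Big[\mu\Big(1+\frac{\varepsilon^2}K\Big)-\lambda_{k+1}\Big(\|g\|^2+\frac{\varepsilon^2}K\Big)\Big].$$

For large $T$ and $L$, this quotient is within $\varepsilon/2$ of $\mu$. Since $Q=\{0\}$, we have $r=A$ and $G=A^*A$. Thus

$$u_k=\lambda_kh_kg+\nu_ke_k-\lambda_ks_kw\quad(k\le N),\qquad u_M=Kh_Mg+Ks_*w.$$

The choice of $\nu_k$ makes $\mu\|r_k\|^2/\|G_k\|^2=\lambda_{k+1}$. So (2) produces the prescribed stepsizes. At $k=M$ this ratio is at least $\mu$, and the next block is again entered with a stepsize of at least $\mu$.

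Construct the blocks successively, multiply the points of the $i$-th block by $2^i$, and concatenate them in the direct sum. Then $\|x_n\|\to\infty$. Put $d_n=(x_n-x_{n+1})/\alpha$ and define $m_n,c_n$ by (3).

It remains to verify the hypothesis of Lemma 2. That lemma then gives a set $C\ni0$ with $P_Cy_n=c_n$, so that $(x_n)$ is the trajectory of Algorithm 1. We work in the units of the current block.

*Step 4: indices $k,j\le N$ in one block.* We estimate $\langle2m_k,2c_j\rangle$ on each of the three summands.

On $X'$, let $\Sigma_{kj}=-\langle2m_k,z_j\rangle$ for $j\le M$. Step 2 gives

$$\Sigma_{kj}=\sum_{i<j}\big[\rho_k\rho_iP_{ki}+\lambda_kh_kh_i(\eta_i-\eta_k)_+\big].$$

By (13) and (14),

$$\Sigma_{kk}\le\tfrac b2\rho_k^2,\qquad \lambda_kh_k(h_j-2h_k)_+\le\Sigma_{kj}\le b\rho_k\rho_N+\lambda_kh_kh_M.\tag{15}$$

Let a prime denote the $X'$-component. Then $\|d_k'\|^2\le\varepsilon\rho_k^2$ and $\langle2m_k',d_j'\rangle=(\Sigma_{k,j+1}-\Sigma_{kj})/\alpha\ge0$. For all $j\le M$ and large $T$,

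$$-\langle2m_k',u_j'\rangle=\lambda_jh_jh_k\big(\eta_k/\alpha+\lambda_k\|g\|^2\big)\le\varepsilon\lambda_kh_kh_j.\tag{16}$$

By (3), the contribution of $X'$ is therefore at least $-(b+\varepsilon)\rho_k^2$ for $j=k$. For $j\ne k$ it is at most $\lambda_kh_k[\varepsilon h_j-2(h_j-2h_k)_+]$.

On $X''$, both $2m_k$ and $2c_k$ equal $-\nu_ke_k$ plus a vector of norm at most $B\rho_k/L^2$ in $\operatorname{span}\{e_k,e_{k+1}\}$, where $e_{N+1}=0$. For large $L$, the contribution is at least $(\mu-\varepsilon)\rho_k^2$ for $j=k$, and at most $\varepsilon\rho_k^2$ otherwise.

On $\mathbb Rw$, we have $\langle2m_k,w\rangle=(\lambda_k+\eta_k/\alpha)s_k$ for $k<N$, and $\langle2m_N,w\rangle=(K/2-1/\alpha)s_N$. For large $N$, these formulas and (3) give

$$\tfrac14\lambda_ks_k\le\langle2m_k,w\rangle\le2\lambda_ks_k,\qquad |\langle2c_j,w\rangle|\le2Ks_j.\tag{17}$$

So this contribution has modulus at most $4\varepsilon^2\lambda_kh_kh_j\le\varepsilon\lambda_kh_kh_j$.

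Adding the three parts gives

$$\langle2m_k,2c_j\rangle\le5\varepsilon\rho_k^2\le\langle2m_k,2c_k\rangle\qquad(j\ne k).$$

*Step 5: the remaining $j$, for $k\le N$.* The vector $m_k$ lies in the current block. Only two further points $c_j$ have a component in this block.

The last index of the preceding block contributes $x_1/(2\alpha)$. Each summand makes a nonpositive contribution to $\langle m_k,x_1\rangle$, by $\Sigma_{k1}=0$, the description on $X''$, and (17).

The component of $2c_M$ in the current block is $(2-1/\alpha)x_M-u_M$. By (15) and (16), its $X'$-part contributes at most $B\sqrt K\lambda_kh_kh_N$ to $\langle2m_k,2c_M\rangle$. Its $w$-coordinate is at most $-Ks_*/2$. By (17), that coordinate contributes at most $-\alpha\varepsilon^2K\lambda_kh_kh_N/16$. The sum is negative for large $N$.

*Step 6: the index $k=M$.* Put $\Omega=Ks_*=\alpha\varepsilon K\rho_N/2$, which tends to infinity with $N$. Both $2m_M$ and $2c_M$ are within distance $B$ of $-\Omega w$. Hence

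$$\langle2m_M,2c_M\rangle\ge\Omega^2-B(\Omega+1).$$

The vector $m_M$ lies in the current block and the next one. On these two blocks every other $c_j$ has norm at most $B$, with one exception. The last point of the next block also contains a large negative multiple of that block's vector $w^+$. This term contributes negatively, because $\langle2m_M,w^+\rangle=-\langle x_{M+1},w^+\rangle/\alpha>0$.

Thus $\langle2m_M,2c_j\rangle\le B(\Omega+1)$ for all $j\ne M$. Taking $N$ large in each block completes the verification. □

## 5. Theoretical Application

The preceding proofs also describe the last iterate under the original growth hypothesis of [1].

**Theorem 4.** *Fix $\alpha,\delta,\lambda_1$ and $(\vartheta_n)$ as in (T2), with $\sum(\vartheta_n-1)<\infty$.*

*(a) For consistent SMPs and SFPs with summable inertia, (5) holds for every $\kappa\in(0,a_*)$.*

*(b) For every $\kappa>a_*$ there is $L_0$ with the following property. For all large even $N$, some finite-dimensional SFP with $\|A\|\le L_0$ and $\operatorname{dist}(p_1,S)\le1$ has $\operatorname{res}(x_N)\ge N^{-\kappa}$ with zero inertia.*

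*(c) There is $\varepsilon_0>0$ with the following property. For every $N$, some SVIP with $\|A\|^2=2\delta/\lambda_1$ and $\operatorname{dist}(p_1,S)\le1$ has $\operatorname{res}(x_n)\ge\varepsilon_0$ for an index $n\ge N$, with zero inertia.*

**Proof.** (a) Apply Theorem 1 with $\omega=0$.

(b) Choose $\gamma\in(0,\mu/4)$ with $1/2-\gamma<\kappa$. Use one block from the proof of Theorem 3, with $\lambda_k\equiv K=\mu$. Omit the coordinate $w$ and the terms $\varepsilon^2/K$ in $\nu_k$. Step 4 and Lemma 2 realize the first $N$ iterations. We have $\|x_1\|\le B$, while (13) gives

$$\|r_N\|\ge h_N\ge c_T\mu^{-1/2}N^{\gamma-1/2}.$$

The two scalings of Section 4 finish the proof.

(c) Use Steps 1–4 of Lemma 8, with $N=1$ and $\Lambda=4\mu$ there, and apply Lemma 1. Then $K\le8\mu$ and

$$\|r_{M-1}\|\ge K^{-1}\langle\gamma_{M-1},x_{M-1}\rangle\ge\frac{De^{4(s_*-1)}}{16\mu}.$$

This bound does not depend on $\varepsilon$, whereas $M\to\infty$ as $\varepsilon\to0$. Rescale $A$ to obtain the given $\lambda_1$. □

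**Remark 1.** Part (c) is caused by the variation of the stepsize. With zero inertia and a fixed stepsize below $2/\|A\|^2$, the iteration map is averaged, so $\|d_n\|=O(n^{-1/2})$. The Fejér inequality then gives $\|r_n\|^2=O(\|d_n\|)$. Hence $\operatorname{res}(x_n)=O(n^{-1/4})$ uniformly over SVIPs with the given $\|A\|$ and initial distance.

## 6. Conclusions

For general monotone operators, the summability hypothesis of Zhang and Ma cannot be weakened. For split minimization and split feasibility with $\alpha\delta\le2$, the factors $\vartheta_n=1+\omega/n$ guarantee weak convergence for $\omega<(4-\delta)/8$ and do not for $\omega>(4-\delta)/8$. Raising $\delta$ towards $4$ therefore reduces both the admissible growth and the worst-case last-iterate exponent.

## 7. Discussion

The borderline case $n(\vartheta_n-1)\to a_*$ is not decided here. For $\alpha\delta>2$ we prove convergence below $(4-\delta)/(4\alpha\delta)$ and divergence above $(4-\delta)/8$; these values differ by a factor of less than two. Our divergent examples are infinite-dimensional, so the thresholds in a fixed finite dimension may be larger. Theorem 4 concerns the last iterate only, and not the best iterate or an average.
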